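# Feature Diversity Bounds for Energy-based Models by a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy-based model (EBM) scores input–output pairs through an inner model built from a set of features. Laakom, Raitoharju, Iosifidis and Gabbouj bounded the generalization gap of such models in terms of the diversity of this set. Their proof rests on McDiarmid's inequality, ghost-sample symmetrization, the contraction principle and a convex hull argument. We give a self-contained proof of their main bound, with the same constants, that invokes none of these. It consists of Lagrange's identity, a termwise estimate over the features, and one induction on the sample size. The same argument covers absolute-error regression, classification and implicit regression.

## 1 Introduction

Energy-based learning [1] describes a prediction task by an energy $E(h,x,y)$, which should be small when the output $y$ is compatible with the input $x$. Regression, classification and implicit regression correspond to different energies. In each case, one wants the average energy on the training data to control the expected energy on new data.

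Following Laakom et al. [2], we consider inner models

$$h(x)=\sum_{i=1}^D w_i\phi_i(x)=w^T\Phi(x),$$

and we measure the diversity of the features by their pairwise differences.

**Definition 1** ($(\vartheta-\tau)$-diversity [2]). The features of a hypothesis class are $\vartheta$-diverse with probability $\tau$ if, on an event of probability at least $\tau$, every feature map $\Phi$ of the class satisfies

$$\frac12\sum_{i\ne j}\big(\phi_i(x)-\phi_j(x)\big)^2\ge\vartheta^2\quad\text{for all inputs }x.\tag{1}$$

Here the class may be random, independently of the training sample. Section 2.4 also treats diversity that depends on the sample.

The main result of [2] is a generalization bound for the squared energy that decreases with $\vartheta$. Its proof starts from the PAC bound for EBMs in [3], a form of the standard Rademacher bound [4, 5]. That bound needs a martingale argument for concentration [6], followed by symmetrization with a second sample. The energy is then removed by the contraction principle [7, 8], which needs another induction, and the weights are removed by passing to a convex hull. A companion paper on neural networks [9] likewise combines the Rademacher bound with contraction. Recent expositions of these tools also keep the stages separate [10, 11], and we know of no shorter route to the result of [2].

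In this paper, we replace these stages by one induction, which passes directly from the generalization gap to the complexity of the inner model. Its ingredients have earlier sources. Merging two suprema and exchanging their indices is the device of Meir and Zhang [8]; see also Maurer [12]. The quantity carried through the induction is a Rademacher average with an offset, which is used as a relaxation in online learning [13, 14]. Deriving tail bounds from online learning arguments is the subject of [15]. Applying Hoeffding's lemma one variable at a time is classical [16, 6]. We have not found the resulting proof in the literature. Our contributions are the following:

- We prove the main theorem of [2] from first principles. One inequality for a single observation does the work of both symmetrization and contraction, and it is applied inside the concentration argument.
- We obtain the other three bounds of [2] by substitution. One constant improves, and one needs a correction.
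- We make explicit the conventions on the weights and on $\tau$ on which the bounds depend.

## 2 PAC-learning of EBMs by a Single Induction

Let $S=(z_1,\dots,z_m)$, with $z_t=(x_t,y_t)$, be an i.i.d. sample from a distribution $\mathcal D$, and let $0<\delta<1$. All classes are nonempty, and suprema are assumed measurable, as usual. The generalization gap of $h$ is

$$\Delta_{\mathcal D,S}E=\mathbb E_{(x,y)\sim\mathcal D}\,E(h,x,y)-\frac1m\sum_{t=1}^mE(h,x_t,y_t).$$

**Definition 2** [5]. The Rademacher complexity of a class $\mathcal U$ of bounded real functions is

$$\mathcal R_m(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\frac1m\sum_{t=1}^m\sigma_tu(z_t),$$

where the $\sigma_t$ are independent uniform signs, independent of $S$. This quantity is nonnegative.

The statement of our first lemma is classical. The simplification lies in its proof.

**Lemma 1.** *Let $(\ell_h)_{h\in\mathcal H}$ and $(u_h)_{h\in\mathcal H}$ be uniformly bounded families of real functions. Suppose that all $\ell_h$ take values in one interval of length $M$, and that*

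$$|\ell_h(z)-\ell_g(z)|\le|u_h(z)-u_g(z)|\quad\text{for all }h,g,z.\tag{2}$$

*Then, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$\mathbb E\ell_h-\frac1m\sum_{t=1}^m\ell_h(z_t)\le2\mathcal R_m(\{u_g:g\in\mathcal H\})+M\sqrt{\frac{\log(1/\delta)}{2m}}.$$

We apply it in the setting of [2]. The class $\mathcal H$ consists of models $h=w^T\Phi$ whose features $\phi_i$ are nonnegative, belong to a class $\mathcal F$, and satisfy $\|\Phi(x)\|_2\le A$ for all $x$. In [2], $\|w\|_\infty$ enters the bounds as a constant of the class. We denote it by $W$ and allow either of two cases:

- **Given weights.** The vector $w$ is given, $W=\|w\|_\infty$, and $\Phi$ varies. This is the class as displayed in [2]. The class $\mathcal F$ is arbitrary.
- **Trained weights.** Both $\Phi$ and $w$ vary, with $\|w\|_\infty\le W$, and $\mathcal F$ contains the zero function. The proof in [2] also needs a condition of this kind (Section 2.4). No model has to use the zero function as a feature.

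**Lemma 2.** *In both cases, $\mathcal R_m(\mathcal H)\le2DW\mathcal R_m(\mathcal F)$. Moreover, if (1) holds, then for all $h$ and $x$,*

$$|h(x)|\le L:=W\sqrt{DA^2-\vartheta^2}.$$

Each theorem below follows by inserting Lemma 2 into Lemma 1. The supplementary material contains the complete proofs.

### 2.1 Regression Task

Here the outputs are real and bounded, with $|y|\le B$.

#### Energy Function: $E_2$

We begin with the main result, Theorem 1 of [2].

**Theorem 1.** *Let $E(h,x,y)=\frac12(h(x)-y)^2$, and let the features be $\vartheta$-diverse with probability $\tau$. With probability at least $(1-\delta)\tau$, every $h\in\mathcal H$ satisfies*

$$\Delta_{\mathcal D,S}E\le4DW\Big(W\sqrt{DA^2-\vartheta^2}+B\Big)\mathcal R_m(\mathcal F)+\frac12\Big(W\sqrt{DA^2-\vartheta^2}+B\Big)^2\sqrt{\frac{\log(2/\delta)}{2m}}.\tag{3}$$

The proof gives slightly more. The probability is at least $(1-\delta/2)\tau$, and for given weights the factor $4DW$ can be replaced by $2\|w\|_1$.

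#### Energy Function: $E_1$

For the absolute error, we recover Theorem 2 of [2].

**Theorem 2.** *Let $E(h,x,y)=|h(x)-y|$, and let the features be $\vartheta$-diverse with probability $\tau$. With probability at least $(1-\delta)\tau$, every $h\in\mathcal H$ satisfies*

$$\Delta_{\mathcal D,S}E\le4DW\mathcal R_m(\mathcal F)+(L+B)\sqrt{\frac{\log(2/\delta)}{2m}}.$$

### 2.2 Binary Classifier

Next, let $y\in\{-1,1\}$.

**Theorem 3.** *Let $E(h,x,y)=-yh(x)$, and let the features be $\vartheta$-diverse with probability $\tau$. With probability at least $(1-\delta)\tau$, every $h\in\mathcal H$ satisfies*

$$\Delta_{\mathcal D,S}E\le4DW\mathcal R_m(\mathcal F)+2L\sqrt{\frac{\log(2/\delta)}{2m}}.$$

*If the energy is nonnegative on the support of $\mathcal D$, then $2L$ can be replaced by $L$.*

Theorem 3 of [2] has the coefficient $L$, which comes from a lemma for nonnegative energies. Section 5.1 shows that this coefficient fails when the energy takes both signs.

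### 2.3 Implicit Regression

A hypothesis is now a pair $h=(h_1,h_2)$, where $h_1$ acts on $x$ and $h_2$ acts on $y$. Each $h_k$ belongs to a class $\mathcal H_k$ as above, with parameters $D_k,W_k,A_k,\vartheta_k$ and feature class $\mathcal F_k$. Put $\mathcal J_k=W_k^2(D_kA_k^2-\vartheta_k^2)$.

**Theorem 4.** *Let $E(h,x,y)=\frac12(h_1(x)-h_2(y))^2$. Suppose that the two diversity conditions hold together with probability at least $\tau_1\tau_2$, as they do for independent events of probabilities $\tau_1$ and $\tau_2$. With probability at least $(1-\delta)\tau_1\tau_2$, every $h$ satisfies*

$$\Delta_{\mathcal D,S}E\le4\big(\sqrt{\mathcal J_1}+\sqrt{\mathcal J_2}\big)\sum_{k=1}^2D_kW_k\mathcal R_m(\mathcal F_k)+(\mathcal J_1+\mathcal J_2)\sqrt{\frac{\log(2/\delta)}{2m}}.$$

This is Theorem 4 of [2] with the leading constant reduced from $8$ to $4$.

### 2.4 General Discussion

**The weights.** Our two cases serve only to establish $\mathcal R_m(\mathcal H)\le2DW\mathcal R_m(\mathcal F)$. The proof in [2] passes through the same inequality, so our proof applies to every class for which that proof is valid.

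With trained weights, this inequality needs some condition on $\mathcal F$. Take $D=1$, $\mathcal F=\{1\}$, $w\in[-1,1]$ and $y=0$. Then $\mathcal R_m(\mathcal F)=0$, while the model class and the energy class both have positive complexity. Thus Lemma 4 of [2] fails for this class.

For trained weights and an arbitrary $\mathcal F$, our theorems hold with $\mathcal R_m(\mathcal F\cup\{0\})$. They therefore hold as written if the complexity is defined with an absolute value, as in [4]. For such classes we do not claim (3) with $\mathcal R_m(\mathcal F)$ as in Definition 2, and the argument of [2] does not establish it either.

**The probability $\tau$.** In Definition 1, a single event covers all inputs. This is how diversity is used in Lemma 2 of [2], which bounds a supremum over $x$ with probability $\tau$. If the inequality in (1) is required only for a fraction $\tau$ of the inputs, Theorem 1 is false (Section 5.2).

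Independence from the sample can be dropped in the following sense. Suppose that $\mathcal H$ is nonrandom and that training returns a model satisfying (1) with probability at least $\tau\ge1/2$. Apply the proof of Theorem 1 to the subclass on which (1) holds. By a union bound, the trained model satisfies (3) with probability at least $\tau-\delta/2\ge(1-\delta)\tau$.

## 3 Conclusion

Feature diversity enters the bounds of [2] through Lagrange's identity, which limits the output of the inner model. Once this limit is known, one induction bounds the generalization gap. The proof needs no second sample and never introduces the Rademacher complexity of the energy class. It applies to any bounded energy that is Lipschitz in the output of the inner model.

# Supplementary Material

## 4 Proofs

Sections 4.1–4.3 form the whole proof of the main theorem. We use Hoeffding's lemma [16]: if $Y$ takes values in an interval of length $M$, then

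$$\mathbb Ee^{\lambda Y}\le\exp\big(\lambda\,\mathbb EY+\lambda^2M^2/8\big).\tag{4}$$

Indeed, $\log\mathbb Ee^{\lambda Y}$ has value $0$ and derivative $\mathbb EY$ at $\lambda=0$. Its second derivative is the variance of $Y$ under the law reweighted by $e^{\lambda Y}$, which is at most $M^2/4$.

### 4.1 Proof of Lemma 1

The case $M=0$ is trivial, so let $M>0$. Put $d_h(z)=\mathbb E\ell_h-\ell_h(z)$. For one observation $z$, an independent sign $\sigma$, and any bounded family of numbers $(b_h)$,

$$\begin{aligned}
\mathbb E\sup_h\big[b_h+d_h(z)\big]
&\le\mathbb E\sup_h\Big[\frac{b_h}2+\ell_h(z)\Big]+\mathbb E\sup_g\Big[\frac{b_g}2-\ell_g(z)\Big]\\
&=\mathbb E\sup_{h,g}\Big[\frac{b_h+b_g}2+\ell_h(z)-\ell_g(z)\Big]\\
&\le\mathbb E\sup_{h,g}\Big[\frac{b_h+b_g}2+u_h(z)-u_g(z)\Big]\\
&=\mathbb E\sup_h\big[b_h+2\sigma u_h(z)\big].
\end{aligned}\tag{5}$$

The first line holds because each number $b_h/2+\mathbb E\ell_h$ is at most the first expectation on the right. The third line uses (2), and the absolute value can be dropped because $h$ and $g$ may be exchanged. The last line is the average over $\sigma=\pm1$.

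For a bounded family $a=(a_h)$, define

$$V_n(a)=\mathbb E\sup_h\Big[a_h+2\sum_{t=1}^n\sigma_tu_h(z_t)\Big].$$

Fix $\lambda>0$. We show by induction on $n$ that, for every bounded $a$,

$$\mathbb E\exp\Big(\lambda\sup_h\Big[a_h+\sum_{t=1}^nd_h(z_t)\Big]\Big)\le\exp\Big(\lambda V_n(a)+\frac{n\lambda^2M^2}8\Big).\tag{6}$$

For $n=0$, the two sides are equal. For $n\ge1$, set $Y(z)=V_{n-1}\big((a_h+d_h(z))_h\big)$. Conditioning on $z_n$ and applying the induction hypothesis bounds the left side of (6) by

$$e^{(n-1)\lambda^2M^2/8}\,\mathbb Ee^{\lambda Y(z_n)}.$$

Changing $z$ changes each $d_h(z)$ by at most $M$, so $Y$ takes values in an interval of length $M$. Also $\mathbb EY(z_n)\le V_n(a)$: apply (5) with $b_h=a_h+2\sum_{t<n}\sigma_tu_h(z_t)$, and average over $(\sigma_t,z_t)_{t<n}$. Now (4) gives (6).

Finally, take $a=0$ and $n=m$. For $\varepsilon>0$, Markov's inequality with $\lambda=4\varepsilon/M^2$ yields

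$$\mathbb P\Big(\sup_h\sum_{t=1}^md_h(z_t)>V_m(0)+m\varepsilon\Big)\le e^{-2m\varepsilon^2/M^2}.$$

Since $V_m(0)=2m\mathcal R_m(\{u_h:h\in\mathcal H\})$, the choice $\varepsilon=M\sqrt{\log(1/\delta)/(2m)}$ proves the lemma. ∎

### 4.2 Proof of Lemma 2

Let $U_\pm=\sup_{\phi\in\mathcal F}\big(\pm\frac1m\sum_t\sigma_t\phi(x_t)\big)$. Both variables have mean $\mathcal R_m(\mathcal F)$. Bounding each feature separately gives

$$\frac1m\sum_t\sigma_th(x_t)\le\sum_{i:\,w_i>0}|w_i|\,U_++\sum_{i:\,w_i<0}|w_i|\,U_-.$$

For given weights, the right side does not depend on $h$, and its mean is $\|w\|_1\mathcal R_m(\mathcal F)\le DW\mathcal R_m(\mathcal F)$. For trained weights, $0\in\mathcal F$ gives $U_\pm\ge0$. The right side is then at most $DW(U_++U_-)$, whose mean is $2DW\mathcal R_m(\mathcal F)$.

For the second claim, Lagrange's identity and (1) give

$$\Big(\sum_i\phi_i(x)\Big)^2=D\|\Phi(x)\|_2^2-\frac12\sum_{i\ne j}\big(\phi_i(x)-\phi_j(x)\big)^2\le DA^2-\vartheta^2.$$

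The features are nonnegative, so $|h(x)|\le W\sum_i\phi_i(x)\le L$. ∎

### 4.3 Proof of Theorem 1

Condition on a realization of the class for which (1) holds, and put $K=L+B$. By Lemma 2, $|h(x)-y|\le K$, so $\ell_h(x,y)=\frac12(h(x)-y)^2$ lies in $[0,K^2/2]$. Since $\frac12|p^2-q^2|\le K|p-q|$ for $p,q\in[-K,K]$, condition (2) holds with $u_h(x,y)=Kh(x)$.

Apply Lemma 1 with $\delta/2$ in place of $\delta$. With probability at least $1-\delta/2$, every $h$ satisfies

$$\Delta_{\mathcal D,S}E\le2K\mathcal R_m(\mathcal H)+\frac{K^2}2\sqrt{\frac{\log(2/\delta)}{2m}}.$$

By Lemma 2, this implies (3). The diversity event has probability at least $\tau$, so (3) holds for all $h$ with probability at least $(1-\delta/2)\tau\ge(1-\delta)\tau$. ∎

### 4.4 Proofs of Theorems 2–4

Repeat Section 4.3 with $\ell_h=E(h,\cdot,\cdot)$ and the following choices.

*Theorem 2.* Take $u_h=h(x)$ and $M=L+B$. Condition (2) is the reverse triangle inequality.

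*Theorem 3.* Take $u_h=h(x)$. Condition (2) holds because $|y|=1$. The energy lies in $[-L,L]$, so $M=2L$. If it is nonnegative, then $M=L$ suffices.

*Theorem 4.* Put $K=\sqrt{\mathcal J_1}+\sqrt{\mathcal J_2}$, so that $|h_1(x)-h_2(y)|\le K$. Take $u_h=K(h_1(x)-h_2(y))$ and $M=K^2/2\le\mathcal J_1+\mathcal J_2$. Splitting the supremum and using the symmetry of the signs bounds the complexity of $\{u_h\}$ by $K(\mathcal R_m(\mathcal H_1)+\mathcal R_m(\mathcal H_2))$. Apply Lemma 2 to each term. ∎

## 5 Additional Examples

These examples support the remarks in Sections 2.2 and 2.4. The proofs above do not use them.

### 5.1 The Constant in Classification

Take $D=A=w=1$, $\mathcal F=\{1\}$, $\vartheta=0$ and $\tau=1$, and let $y$ be a uniform sign. Then $L=1$, $\mathcal R_m(\mathcal F)=0$, and the gap is $\frac1m\sum_ty_t$. It equals $1$ with probability $2^{-m}$.

Choose $\delta$ with $2e^{-2m}<\delta<2^{-m}$, which is possible for every $m\ge1$. The bound with coefficient $L$ equals $\sqrt{\log(2/\delta)/(2m)}<1$, so it fails with probability greater than $\delta$.

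### 5.2 Diversity on a Fraction of the Inputs

Let $x=0$ with probability $0.1$, and otherwise let $x$ be uniform on $\{1,\dots,D\}$. Set $\Phi(0)=D^{-1/2}(1,\dots,1)$, and let $\Phi(j)$ be the $j$th standard basis vector. Take $w=(1,\dots,1)$, $y=B=0$, $A=1$ and $\mathcal F=\{\phi_1,\dots,\phi_D\}$. The inequality in (1) holds with $\vartheta^2=D-1$ on a set of inputs of probability $\tau=0.9$.

If $\hat p$ is the fraction of sample inputs equal to $0$, the gap for the squared energy is $\frac{D-1}2(0.1-\hat p)$. By the central limit theorem, we can fix $m$, independently of $D$, so that $0.1-\hat p\ge9/m$ with probability at least $0.4$. On this event, the gap is at least $4.5(D-1)/m$.

Let $N_j$ count the sample inputs equal to $j$. The input $0$ contributes the same mean-zero term to the Rademacher sum of every feature. A nonzero input is repeated with probability at most $m^2/D$. Hence

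$$m\mathcal R_m(\mathcal F)\le\mathbb E\max_{j\ge1}N_j\le1+m^3/D.$$

For $\delta=0.1$, the right side of (3) is therefore at most $4D/m+O(1)$ as $D\to\infty$. For large $D$, inequality (3) holds with probability at most $0.6$, whereas $(1-\delta)\tau=0.81$.
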